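\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{pifont}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\col}{col}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dev}[1]{\|#1\|_{\perp}}
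\newcommand{\angles}[1]{\langle #1\rangle}
\newcommand{\cOne}{\text{\ding{172}}}
\newcommand{\cTwo}{\text{\ding{173}}}
\newcommand{\cThree}{\text{\ding{174}}}
\newcommand{\cFour}{\text{\ding{175}}}

\begin{document}

\title{A Short Convergence Proof for the Decentralized Proximal Method with Consensus Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Decentralized Proximal Method}
\institute{}
\maketitle

\begin{abstract}
Rogozin, Novitskii and Gasnikov proposed an accelerated proximal method for strongly convex composite problems over time-varying networks. We derive its complexity from one potential inequality and one induction, using only textbook facts. The idea is that every node runs the centralized method with a small error in the gradient. We also correct the published communication bound. With plain gossip the method needs $\log^2(1/\eps)$ in place of the stated $\log(1/\eps)$. The same induction gives the single logarithm when gossip is warm-started.
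\end{abstract}

\section{Introduction}

In machine learning, estimation and control, the terms of an objective are often stored on different devices \cite{nedic2020}. In the decentralized setting there is no server. Each device exchanges vectors with its neighbors in a graph, and the graph may differ from one round to the next.

The cost of a method is governed by a condition number $\kappa$ of the objective and a condition number $\chi$ of the network. Roughly, an accelerated method makes $\sqrt\kappa\log(1/\eps)$ gradient steps, and $\chi$ rounds of gossip reduce the disagreement between nodes by a constant factor. The work in a convergence proof is to decide how much disagreement acceleration can tolerate.

Rogozin, Novitskii and Gasnikov \cite{rng} studied this question for composite problems, with no bound on the gradients or on the feasible set. Their main theorem states that an accelerated proximal method with a consensus subroutine reaches accuracy $\eps$ within
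\begin{equation}\label{eq:stated}
N_{comp}=O\big(\sqrt\kappa\log(1/\eps)\big),\qquad N_{comm}=O\big(\chi\sqrt\kappa\log(1/\eps)\big)
\end{equation}
oracle calls per node and communication rounds, where $\kappa$ is the global condition number. The proof constructs an inexact model of the objective and invokes a convergence theorem for such models \cite{stonyakin}. It then compares the iterates with an auxiliary trajectory and solves an implicit inequality for the accumulated error.

\medskip
\noindent\textbf{Related work}. For smooth problems with uniform constants, the optimal complexity is known on static \cite{scaman} and time-varying \cite{kovalev,lilin} graphs. Acceleration with multi-step consensus goes back to \cite{jakovetic} and, for composite problems with bounded gradients, to \cite{chen}. The smooth predecessor of \cite{rng} is \cite{rogozin2021}, and a recent restarted method of the same type appears in \cite{dvinskikh}. Both have two logarithms of the accuracy in the communication bound.

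On static graphs, Ye et al.\ \cite{ye} obtained a single logarithm, also for composite problems, by adding gradient tracking \cite{dilorenzo,nedic2017}. Their constant contains $\log(L_l/\mu_g)$, in the notation of Section~\ref{sec:problem}. Yarmoshik and Klimenko \cite{yarmoshik} proved the lower bound $\Omega(\chi\sqrt\kappa\log(L_l/L_g)\log(1/\eps))$ for time-varying graphs and convex local functions with a strongly convex average. So for this class no first-order method satisfies \eqref{eq:stated} with an absolute constant.

Our proof uses several known ideas. Lemma~\ref{lem:step} is the standard potential argument for the similar triangles method \cite{gasnikov}, with an additive gradient error; see \cite{schmidt,vasin} for related estimates. Evaluating the global objective at each local iterate is familiar from SONATA \cite{sun} and DCatalyst \cite{cao}. The observation that convex combinations preserve consensus accuracy is used in \cite{rogozin2021}. The warm start is the correction step of Mudag \cite{ye}, applied here before the proximal step.

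\medskip
\noindent\textbf{Our contribution}. We give a short self-contained proof. The analyses in \cite{chen,rogozin2021,rng,ye} follow an averaged or auxiliary trajectory, which is awkward for composite problems because averaging does not commute with the proximal operator. We work with the local iterates themselves. For them the proximal step is exact, and the whole effect of the network is one additive error in the gradient. An induction then keeps the iterates in a shrinking convex set, which gives boundedness, consensus and convergence at once.

The statement \eqref{eq:stated} needs a correction. The proof in \cite{rng} makes $O(\sqrt\kappa\log(1/\eps))$ iterations with $O(\chi\log(1/\eps))$ rounds each, and one logarithm is lost when these are multiplied. We prove the following.
\begin{itemize}
\item For the method exactly as analyzed in \cite{rng}, $N_{comp}$ is as in \eqref{eq:stated} and $N_{comm}=O(\chi\sqrt\kappa\log^2(1/\eps))$ (Theorem~\ref{thm:main}). The square cannot be removed, so the second bound in \eqref{eq:stated} is false for that method (Proposition~\ref{prop:lower}).
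\item If the consensus subroutine is warm-started and nothing else is changed, both bounds in \eqref{eq:stated} hold (Theorem~\ref{thm:main}). The constant in $N_{comm}$ is of order $\log(2L_l/\mu_g)$.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

A network of $m$ nodes has to solve
\begin{equation}\label{eq:problem}
\min_{x\in Q}\ h(x)=f(x)+g(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
Node $i$ knows $f_i$. All nodes know the proper closed convex function $g$ and the closed convex set $Q\subseteq\R^d$, which meets the domain of $g$. We add the indicator of $Q$ to $g$ and from now on minimize over $\R^d$.

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices. Local vectors are stacked as $\bx=\col[x_1,\ldots,x_m]\in\R^{md}$. The matrix $\mP=\frac1m\one\one^\top\otimes\mI$ is the orthogonal projector onto $\cL=\{\bx: x_1=\ldots=x_m\}$. The seminorm $\dev{\bx}=\norm{\bx-\mP\bx}$ is the distance from $\bx$ to $\cL$. Put
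\[
F(\bx)=\sum_{i=1}^m f_i(x_i),\qquad \bar F(\bx)=\sum_{i=1}^m f(x_i),\qquad G(\bx)=\sum_{i=1}^m g(x_i).
\]
The operator $\prox_G^\gamma(\bx)=\argmin_{\bz}\{G(\bz)+\frac1{2\gamma}\norm{\bz-\bx}^2\}$ applies the same map at every node, so it sends $\cL$ into $\cL$. It is also nonexpansive \cite{beck}. Hence
\begin{equation}\label{eq:prox}
\dev{\prox_G^\gamma(\bx)}\le\norm{\prox_G^\gamma(\bx)-\prox_G^\gamma(\mP\bx)}\le\dev{\bx}.
\end{equation}

\subsection{Objective Functions}

\begin{assumption}\label{as:f}
Each $f_i$ is differentiable, and there are constants $L_i\ge\mu_i\ge0$, with not all $\mu_i$ zero, such that for all $x,y\in\R^d$
\[
\frac{\mu_i}2\norm{y-x}^2\le f_i(y)-f_i(x)-\angles{\nabla f_i(x),y-x}\le\frac{L_i}2\norm{y-x}^2 .
\]
\end{assumption}
The local and global constants are
\[
L_l=\max_i L_i,\quad L_g=\frac1m\sum_{i=1}^m L_i,\quad \mu_g=\frac1m\sum_{i=1}^m\mu_i,\quad \kappa=\frac{L_g}{\mu_g},\quad \mu=\frac{\mu_g}2 .
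\]
Thus $2\mu\le L_g\le L_l$, and $\bar F$ is $L_g$-smooth and $2\mu$-strongly convex on all of $\R^{md}$.

We use two more textbook facts \cite{beck}. First, Assumption~\ref{as:f} makes $\nabla f_i$ Lipschitz with constant $L_i$, so $\nabla F$ and $\nabla\bar F$ are $L_l$-Lipschitz. Second, a proper closed $\sigma$-strongly convex function $\varphi$ has a unique minimizer $z^*$, and $\varphi(z)\ge\varphi(z^*)+\frac\sigma2\norm{z-z^*}^2$ for all $z$.

\subsection{Communication Network}

In round $t=0,1,\ldots$ the nodes multiply a stacked vector by $\mW^t=W^t\otimes\mI$.
\begin{assumption}\label{as:w}
For $i\ne j$, the entry $[W^t]_{ij}$ is zero unless $i$ and $j$ are neighbors in round $t$. There is $\chi\ge1$ such that for all $t$
\[
W^t\one=\one,\qquad \one^\top W^t=\one^\top,\qquad \norm{W^t-\tfrac1m\one\one^\top}\le1-\chi^{-1}.
\]
\end{assumption}
Iteration $k$ of the method uses $T$ rounds, that is, the matrix $\mM_k=\mW^{(k+1)T-1}\cdots\mW^{kT}$. Since $\mP\mW^t=\mP$ and $(\mI-\mP)\mW^t=(\mW^t-\mP)(\mI-\mP)$, we have
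\begin{equation}\label{eq:mix}
\mP\mM_k=\mP,\qquad \dev{\mM_k\bx}\le\lambda\dev{\bx},\qquad\text{where }\lambda=\exp(-T/\chi).
\end{equation}

\section{Inexact Gradient Framework}

Let $x^*$ solve \eqref{eq:problem} and let $\bx^*=\one\otimes x^*$. Unlike $F+G$, the function $\bar F+G$ is minimized at $\bx^*$ without any consensus constraint. We measure progress by its gap
\begin{equation}\label{eq:H}
H(\bx)=\sum_{i=1}^m\big(h(x_i)-h(x^*)\big)\ge\mu\norm{\bx-\bx^*}^2
\end{equation}
and by the potential
\[
\Phi(A,\bx,\bu)=AH(\bx)+\frac{1+\mu A}2\norm{\bu-\bx^*}^2,
\]
whose first term is taken to be zero if $A=0$. The next lemma describes one accelerated step for $\bar F+G$ with an arbitrary error $\be$ in the gradient.

\begin{lemma}\label{lem:step}
Let $A\ge0$, $\alpha>0$ and $A_+=A+\alpha$ satisfy $A_+(1+\mu A)=2L_g\alpha^2$. Put $\tau=\alpha/A_+$ and $\gamma=\alpha/(1+\mu A_+)$. For $\bx,\bu,\be\in\R^{md}$ define
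\begin{align*}
\by&=(1-\tau)\bx+\tau\bu,\\
\bu_+&=\prox_G^\gamma\big(\mu\gamma\by+(1-\mu\gamma)\bu-\gamma(\nabla\bar F(\by)+\be)\big),\\
\bx_+&=(1-\tau)\bx+\tau\bu_+ .
\end{align*}
Then $\Phi(A_+,\bx_+,\bu_+)\le\Phi(A,\bx,\bu)+\frac\alpha\mu\norm{\be}^2$.
\end{lemma}

\begin{proof}
The convex function $\ell(\bz)=\bar F(\by)+\angles{\nabla\bar F(\by),\bz-\by}+G(\bz)-mh(x^*)$ satisfies
\begin{equation}\label{eq:sandwich}
\ell(\bz)+\mu\norm{\bz-\by}^2\le H(\bz)\le\ell(\bz)+L_g\norm{\bz-\by}^2 .
\end{equation}
Write $B=1+\mu A$ and $B_+=1+\mu A_+$. Completing the square shows that $\bu_+$ minimizes the $B_+$-strongly convex function
\[
\varphi(\bz)=\alpha\Big[\ell(\bz)+\angles{\be,\bz-\by}+\frac\mu2\norm{\bz-\by}^2\Big]+\frac B2\norm{\bz-\bu}^2 .
\]
Therefore
\begin{align*}
A_+H(\bx_+)
&\overset{\cOne}{\le}AH(\bx)+\alpha\ell(\bu_+)+\frac B2\norm{\bu_+-\bu}^2\\
&\overset{\cTwo}{\le}AH(\bx)+\varphi(\bu_+)+\frac\alpha{2\mu}\norm{\be}^2\\
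&\overset{\cThree}{\le}AH(\bx)+\varphi(\bx^*)-\frac{B_+}2\norm{\bu_+-\bx^*}^2+\frac\alpha{2\mu}\norm{\be}^2\\
&\overset{\cFour}{\le}AH(\bx)+\frac B2\norm{\bu-\bx^*}^2-\frac{B_+}2\norm{\bu_+-\bx^*}^2+\frac\alpha\mu\norm{\be}^2 .
\end{align*}
Here $\cOne$ uses \eqref{eq:sandwich}, convexity of $\ell$, and the identities $\bx_+-\by=\tau(\bu_+-\bu)$ and $L_gA_+\tau^2=B/2$. Step $\cTwo$ is Young's inequality $|\angles{\be,\bz-\by}|\le\frac1{2\mu}\norm{\be}^2+\frac\mu2\norm{\bz-\by}^2$, and $\cThree$ is strong convexity of $\varphi$. Step $\cFour$ combines Young's inequality with $\ell(\bx^*)\le-\mu\norm{\bx^*-\by}^2$, which is \eqref{eq:sandwich} at $\bx^*$. \qed
\end{proof}

\section{Accelerated Algorithm and Convergence}

\begin{algorithm}[H]
\caption{Accelerated proximal method with cold- or warm-started consensus}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bx^0=\bu^0\in\cL$, $A_0=0$, $\bs^0=0$, number of rounds $T$
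\FOR{$k=0,1,2,\ldots$}
\STATE Let $\alpha_{k+1}>0$ solve $(A_k+\alpha_{k+1})(1+\mu A_k)=2L_g\alpha_{k+1}^2$
\STATE $A_{k+1}=A_k+\alpha_{k+1}$,\quad $\tau_k=\alpha_{k+1}/A_{k+1}$,\quad $\gamma_k=\alpha_{k+1}/(1+\mu A_{k+1})$
\STATE $\by^{k+1}=(1-\tau_k)\bx^k+\tau_k\bu^k$
\STATE $\bv^{k+1}=\mu\gamma_k\by^{k+1}+(1-\mu\gamma_k)\bu^k-\gamma_k\nabla F(\by^{k+1})$
\STATE $\bw^{k+1}=\mM_k(\bv^{k+1}+\gamma_k\bs^k)$
\STATE $\bs^{k+1}=0$ (cold start)\quad or\quad $\bs^{k+1}=(\bw^{k+1}-\bv^{k+1})/\gamma_k$ (warm start)
\STATE $\bu^{k+1}=\prox_G^{\gamma_k}(\bw^{k+1})$
\STATE $\bx^{k+1}=(1-\tau_k)\bx^k+\tau_k\bu^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lines 6 and 7 form the consensus subroutine. With a cold start, this is Algorithm~1 of \cite{rng}. With a warm start, each node first adds the rescaled correction that gossip gave it in the previous call. In both cases an iteration costs one gradient and one proximal step per node, and $T$ rounds. In both cases \eqref{eq:mix} gives $\mP\bs^k=0$ and $\mP\bw^{k+1}=\mP\bv^{k+1}$ by induction.

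\begin{lemma}\label{lem:coef}
For all $k\ge0$ we have $\mu\le1/\gamma_k\le\frac52L_l$ and $\frac1{3\sqrt\kappa}\le\tau_k\le1$.
\end{lemma}
\begin{proof}
Clearly $0<\tau_k\le1$. Lines 2 and 3 give $1/\gamma_k=\mu+2L_g\tau_k$, which proves the first claim. They also give $2L_g\tau_k^2=(1+\mu A_k)/A_{k+1}\ge\mu(1-\tau_k)$. Thus $4\kappa\tau_k^2+\tau_k\ge1$, which fails if $\tau_k<\frac1{3\sqrt\kappa}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:w}, take $R\ge4\sqrt\kappa\norm{\bx^0-\bx^*}+\norm{\nabla F(\bx^*)}/L_l$ and $0<\eps<R^2$. Run Algorithm~\ref{alg} for $N=\lceil6\sqrt\kappa\ln(R^2/\eps)\rceil$ iterations with
\[
T=\Big\lceil2\chi\ln\frac{24L_l}{\mu_g}+\frac\chi2\ln\frac{R^2}\eps\Big\rceil\ \text{(cold start)},\qquad
T=\Big\lceil2\chi\ln\frac{24L_l}{\mu_g}\Big\rceil\ \text{(warm start)}.
\]
Then $\norm{\bx^N-\bx^*}^2\le\eps$ and $\sum_{i=1}^m(h(x_i^N)-h(x^*))\le\mu_g\eps/4$. In particular, as $\eps\to0$, we have $N_{comp}=N=O(\sqrt\kappa\log(1/\eps))$ and
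\[
N_{comm}=NT=\begin{cases}
O\big(\chi\sqrt\kappa\,\log^2(1/\eps)\big)&\text{(cold start)},\\[2pt]
O\big(\chi\sqrt\kappa\,\log(2L_l/\mu_g)\log(1/\eps)\big)&\text{(warm start)}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\theta=\mu/(12L_l)\le1/24$, $r_k=R\exp(-k/(12\sqrt\kappa))$ and $\Phi_k=\Phi(A_k,\bx^k,\bu^k)$. Then $N$ is the first index with $r_N^2\le\eps$, and the choice of $T$ gives $\lambda\le\theta^2$. Consider the convex sets
\[
K_k=\{\bz:\ \norm{\bz-\bx^*}\le r_k,\ \ \dev{\bz}\le\theta r_k\}.
\]
We show by induction on $k\le N$ that
\begin{align}
&\bx^k,\bu^k\in K_k,\tag{a}\\
&\Phi_k\le\tfrac\mu2A_kr_k^2&&\text{if }k\ge1,\tag{b}\\
&\lambda\dev{\nabla F(\bx^*)-\bs^k}\le3\theta^2L_lr_k&&\text{if }k<N.\tag{c}
\end{align}
The theorem follows from (a) and (b) at $k=N$.

For $k=0$ the claims hold by the choice of $R$. Assume them for some $k<N$, and write $r,\tau,\gamma,\by,\bv,\bw$ for $r_k,\tau_k,\gamma_k,\by^{k+1},\bv^{k+1},\bw^{k+1}$.

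\smallskip
\emph{Consensus error.} By convexity, $K_k$ contains $\by$ and $\bp=\mu\gamma\by+(1-\mu\gamma)\bu^k$. The input to gossip is
\[
\bv+\gamma\bs^k=\bp-\gamma\big(\nabla F(\by)-\nabla F(\bx^*)\big)-\gamma\big(\nabla F(\bx^*)-\bs^k\big).
\]
So \eqref{eq:prox}, \eqref{eq:mix}, (c) and $\gamma L_l\le L_l/\mu=1/(12\theta)$ give
\begin{equation}\label{eq:cons}
\dev{\bu^{k+1}}\le\dev{\bw}\le\theta^2(\theta r+\gamma L_lr+3\gamma L_lr)\le\theta r/2 .
\end{equation}

\emph{Gradient error.} Define $\be$ by $\bw=\bp-\gamma(\nabla\bar F(\by)+\be)$, so that iteration $k$ is exactly the step of Lemma~\ref{lem:step}. Since $\mP\bw=\mP\bv=\mP\bp-\gamma\mP\nabla F(\by)$, we have
\[
\be=\tfrac1\gamma(\mI-\mP)(\bp-\bw)+\big(\mP\nabla F(\by)-\nabla\bar F(\by)\big).
\]
The map $\mP\nabla F-\nabla\bar F$ is $2L_l$-Lipschitz and vanishes on $\cL$. Hence, by Lemma~\ref{lem:coef} and \eqref{eq:cons},
\begin{equation}\label{eq:err}
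\norm{\be}\le\tfrac52L_l\cdot\tfrac32\theta r+2L_l\theta r\le6L_l\theta r=\mu r/2 .
\end{equation}

\emph{Claims (b) and (a) for $k+1$.} Let $q=1-\frac1{6\sqrt\kappa}$. Then $q\ge\frac34$, and $q\ge1-\frac\tau2$ by Lemma~\ref{lem:coef}. Also $q\le(r_{k+1}/r)^2\le r_{k+1}/r$. Lemma~\ref{lem:step} and \eqref{eq:err} yield
\[
\Phi_{k+1}\le\Phi_k+\tfrac\tau2\cdot\tfrac\mu2A_{k+1}r^2\le q\cdot\tfrac\mu2A_{k+1}r^2\le\tfrac\mu2A_{k+1}r_{k+1}^2 .
\]
For $k\ge1$ the middle inequality follows from (b) and $A_k=(1-\tau)A_{k+1}$. For $k=0$ it follows from $\tau=1$ and $\Phi_0\le R^2/(32\kappa)=\frac14\cdot\frac\mu2A_1R^2$, as $A_1=1/(2L_g)$. This proves (b).

By \eqref{eq:H} and the definition of $\Phi$, this bound puts $\bx^{k+1}$ and $\bu^{k+1}$ within distance $r_{k+1}$ of $\bx^*$. By \eqref{eq:cons} and line 9, both points are within distance $(1-\frac\tau2)\theta r\le\theta r_{k+1}$ of $\cL$. This proves (a).

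\smallskip
\emph{Claim (c) for $k+1<N$.} With a cold start, $\bs^{k+1}=0$ and $\lambda\le\theta^2\sqrt\eps/R$. So the left side of (c) is at most $\theta^2L_l\sqrt\eps\le\theta^2L_lr_{k+1}$. With a warm start, $\bs^{k+1}=\nabla F(\by)-\nabla\bar F(\by)-\be$. Since $\nabla\bar F(\bx^*)\in\cL$,
\begin{align*}
\dev{\nabla F(\bx^*)-\bs^{k+1}}
&\le\norm{\nabla F(\bx^*)-\nabla F(\by)}+\norm{\nabla\bar F(\by)-\nabla\bar F(\bx^*)}+\norm{\be}\\
&\le\tfrac94L_lr\le3L_lr_{k+1},
\end{align*}
and (c) follows from $\lambda\le\theta^2$. \qed
\end{proof}

The following example is not needed for Theorem~\ref{thm:main}. It shows that the second logarithm for the cold start is a property of the method, so that no proof can remove it.

\begin{proposition}\label{prop:lower}
There is an instance with $m=2$, $d=1$, $L_l=L_g=\mu_g=1$ and $\chi=2$ with the following property. If $0<\eps<1/900$ and Algorithm~\ref{alg} with a cold start gives $\norm{\bx^N-\bx^*}^2\le\eps$, then
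\[
N\ge\log_3\frac1{\sqrt\eps}\qquad\text{and}\qquad T\ge\log_2\frac1{30\sqrt\eps}.
\]
In particular, $NT=\Omega(\log^2(1/\eps))$.
\end{proposition}

\begin{proof}
Let $g$ be the indicator of $Q=[0,\infty)$, and take
\[
f_1(x)=\tfrac12(x-1)^2,\quad f_2(x)=\tfrac12(x+1)^2,\quad W^t=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\quad \bx^0=\one .
\]
With $\bb=(1,-1)^\top$ we have $\bx^*=0$, $\nabla F(\by)=\by-\bb$, $\mM_k\bb=2^{-T}\bb$ and $\norm{\mM_k}=1$. Lemma~\ref{lem:coef} gives $\frac25\le\gamma_k\le2$ and $\tau_k\ge\frac13$. For $k\ge1$ we have $A_k\ge\frac12$, so $2\tau_k^2=(1-\tau_k)(1/A_k+\frac12)\le\frac52(1-\tau_k)$ and hence $\tau_k\le\frac23$. All $\bx^k$ and $\bu^k$ are nonnegative, so line 9 gives, coordinatewise,
\begin{equation}\label{eq:mono}
\bx^k\ge\tfrac13\bu^k,\qquad\bx^{k+1}\ge\tfrac13\bx^k\qquad(k\ge1).
\end{equation}
The first iterate is $\bx^1=\frac35\one+\frac25\,2^{-T}\bb$. Thus $\norm{\bx^N}\ge3^{-N}$, which gives the bound on $N$. In particular, $N\ge2$.

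By \eqref{eq:mono}, $\norm{\bu^N}\le3\sqrt\eps$, and the vectors $\bx^{N-1}$, $\bu^{N-1}$, $\by^N$ have norm at most $9\sqrt\eps$. With $\gamma=\gamma_{N-1}$, so does $\bv^N-\gamma\bb=(1-\frac\gamma2)\bu^{N-1}-\frac\gamma2\by^N$. At the first node we obtain
\[
3\sqrt\eps\ge u_1^N\ge w_1^N\ge\tfrac25\,2^{-T}-9\sqrt\eps,
\]
that is, $2^{-T}\le30\sqrt\eps$. \qed
\end{proof}

\section{Conclusion}

The method of \cite{rng} is the centralized accelerated method run at every node with a perturbed gradient, and one induction keeps the perturbation small enough for the accelerated rate. This recovers the oracle complexity of \cite{rng} under the same assumptions. The communication cost grows as $\log^2(1/\eps)$ with plain gossip, which is tight, and as $\log(1/\eps)$ with a warm start. The warm-start bound has the factor $\log(L_l/\mu_g)$ where the lower bound of \cite{yarmoshik} has $\log(L_l/L_g)$. We do not know whether this gap can be closed.

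\end{document}
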